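# Pattern Recognition Procedures That Converge at Ties: Exact Risk Rates for Hölder Densities

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Class densities on $[0,1]^k$ are considered. A procedure can converge almost everywhere to a single optimal decision function for all $\alpha$-Hölder densities, and also attain the minimax rate of the excess risk on every $\beta$-Hölder ball, if and only if $\beta\le2\alpha$. For $\beta>2\alpha$, the best rate that such a convergent procedure can have on every ball is exactly $n^{-2\alpha/(4\alpha+k)}$.**

## I. Introduction

Greblicki [1] proved that decisions obtained from pointwise consistent density estimates approach the *set* of optimal actions. Convergence to one action follows where the optimal action is unique [1, Corollary 2]. Where classes tie, the decision may keep changing forever, and the risk does not register this. We ask how much risk must be given up to make the changes stop.

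Ties of positive probability are a recognized difficulty. Luedtke and van der Laan [2] remark that an estimated treatment rule is then not expected to have a fixed limit, and they develop inference that does not need one. Rigollet and Vert [3] recover density level sets with flat parts by adding an offset to the level. Their offset is deterministic, uses the known smoothness, and exceeds the estimation error by a logarithmic factor. In regular parametric models, an estimate that detects an exact zero consistently has unbounded normalized maximal risk [4]. One might therefore expect that convergence at ties always costs something in rate.

We determine the cost for Hölder densities on a cube. Suppose that convergence is required at smoothness $\alpha$ and the risk is judged on all balls of smoothness $\beta$. If $\beta\le2\alpha$, nothing is lost in rate, not even an iterated logarithm. If $\beta>2\alpha$, every procedure loses a power of $n$.

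The same boundary is known for adaptive confidence balls in $L^2$ [5], [6], from which we borrow the estimation of squared bias by a $U$-statistic. Those results concern coverage that is uniform over a class. Here convergence is required only for each fixed distribution, at no prescribed speed, and two further devices are needed. The first is an offset chosen as large as a risk budget permits. The second is a sparse perturbation that imitates a smooth advantage of one class while leaving most ties intact. We combine the latter with Ingster's second moment method [7] and with an alternating construction of the kind used for indiscernible properties of densities [8].

## II. Learning Procedures

The class $\theta$ takes values in $\{1,\dots,M\}$, $M\ge2$, and the pattern $X$ takes values in $I=[0,1]^k$, $k\ge1$. Let $\mu$ be Lebesgue measure on $I$ and $\|\cdot\|$ the norm of $L^2(\mu)$. As in [1], $g_i=p_if_i$ is the product of the prior probability and the density of class $i$, and $A_x$ is the set of classes maximizing $g_i(x)$. The error probability $R(\psi)$ of a decision function exceeds its minimum $R_0$ by

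$$R(\psi)-R_0=\int\big(\max_i g_i(x)-g_{\psi(x)}(x)\big)\,d\mu(x).$$

A procedure is a sequence $\{\psi_n\}$ of decision functions, the $n$th computed from the first $n$ terms of a sequence of independent copies of $(\theta,X)$. When $(\theta,X)$ has distribution $P$, write $\Delta_n(P)=ER(\psi_n)-R_0$.

Let $\beta=d+\gamma$, where $d\geq0$ is an integer and $0<\gamma\le1$. The Hölder norm $|u|_\beta$ is the largest supremum norm of the partial derivatives of $u$ of orders $0,\dots,d$, plus the largest $\gamma$-Hölder constant of those of order $d$. For $L\ge1$, let $\mathcal P(\beta,L)$ consist of the distributions with $|g_i|_\beta\le L$ for all $i$. Put

$$\mathcal P(\beta)=\bigcup_L\mathcal P(\beta,L),\qquad r_n(\beta)=n^{-\beta/(2\beta+k)}.$$

Every ball $\mathcal P(\beta,L)$ lies in a ball of any lower smoothness.

A procedure *has rate $r_n$ at smoothness $\beta$* if $\sup_{\mathcal P(\beta,L)}\Delta_n=O(r_n)$ for every $L$. The minimax rate is $r_n(\beta)$. In particular, every procedure satisfies

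$$\liminf_{n\to\infty}\ r_n(\beta)^{-1}\sup_{\mathcal P(\beta,L)}\Delta_n>0. \tag{1}$$

This is the classical bound obtained from Assouad's lemma with uniform $X$ and disjoint bumps of width $n^{-1/(2\beta+k)}$ (see [9], [10]).

A procedure is *weakly* or *strongly convergent* on a family if, for each $P$ in the family, there is an optimal decision function $\psi_0$ such that $\psi_n(x)\to\psi_0(x)$ in probability or almost surely, respectively, at almost every $x$.

We now construct a procedure whose only parameter is $\alpha>0$. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $2\alpha$ on each dyadic cube of side $2^{-j}$. Its rank and the absolute value of its kernel $K_j(x,y)$ are at most $C2^{jk}$. The kernel vanishes unless $x$ and $y$ lie in the same cube. Taylor's formula gives

$$\|u-\Pi_ju\|\le C|u|_\beta\,2^{-j\beta},\qquad 0<\beta\le2\alpha. \tag{2}$$

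Split the learning sequence into three subsequences according to the index modulo 3. Fix two classes $i<l$ and set

$$u=g_l-g_i,\qquad Y=1\{\theta=l\}-1\{\theta=i\},$$

so that $E\,Y\phi(X)=\int u\phi\,d\mu$ for bounded $\phi$. The two classes are compared in stages $q=1,2,\dots$, all of which reuse the same subsequences. The target accuracy and the candidate sample sizes of stage $q$ are

$$s_q=2^{-2\alpha q},\qquad n_{qj}=\lceil 2^{jk}s_q^{-2}\rceil,\quad j=q,\dots,2q.$$

*1) Resolution:* From the first $n_{qj}$ terms of the first subsequence, compute

$$T_{qj}=\frac1{n_{qj}(n_{qj}-1)}\sum_{\nu\ne\nu'}Y_\nu Y_{\nu'}\,(K_{2q}-K_j)(X_\nu,X_{\nu'}).$$

Let $J=J_q$ be the least $j$ with $T_{qj}\le s_q^2$. It exists because $T_{q,2q}=0$. Put $N=n_{qJ}$.

*2) Estimate:* From the first $N$ terms of the second subsequence, compute the difference of orthogonal series estimates

$$u_q(x)=\frac1N\sum_\nu Y_\nu K_J(x,X_\nu).$$

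*3) Offset:* From the first $N$ terms of the third subsequence, estimate the risk added by an offset $t$:

$$H_q(t)=\frac1N\sum_\nu Y_\nu\,1\{0<u_q(X_\nu)\le t\}.$$

Let $t_q$ be the largest $t\in\{0,s_q,2s_q,\dots,qs_q\}$ with $H_q(t)\le4s_q$, and put $D_q=\{u_q>t_q\}$.

Stage $q$ is complete at time $\tau_q=3N$. The first $n$ observations determine whether $\tau_q\le n$ and, if so, they determine $D_q$. Let $Q(n)$ be the largest $q$ with $\tau_q\le n$. If there is none, let $Q(n)=0$, with $D_0=\emptyset$ and $s_0=1$. Since $3n_{qq}\le\tau_q\le3n_{q,2q}$, the index $Q(n)$ is finite and tends to infinity for every learning sequence.

At time $n$, class $l$ *displaces* class $i$ at $x$ if $x\in D_{Q(n)}$. To define $\psi_n(x)$, start with class 1 and compare classes $2,\dots,M$ in turn with the class currently held, changing whenever it is displaced. Induction on the number of comparisons gives

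$$\max_i g_i(x)-g_{\psi_n(x)}(x)\le\sum_{i<l}\big(u^+(x)-u(x)1\{x\in D_{Q(n)}\}\big), \tag{3}$$

where $u^+=\max(u,0)$, and $u$ and $D_{Q(n)}$ in each term belong to the pair $(i,l)$.

## III. Pointwise Convergence at Ties

In this section and the next, $\{\psi_n\}$ is the procedure just defined. The positive constants $C$ and $c$ depend only on $\alpha,\beta,L,k,M$.

*Theorem 1:* For arbitrary class densities on $I$ and almost every $x$, with probability one $\psi_n(x)\in A_x$ for all large $n$. If $P\in\mathcal P(\alpha)$, then

$$\psi_n(x)\to\min A_x\quad\text{a.s.}$$

at almost every $x$. Thus the procedure is strongly convergent on $\mathcal P(\alpha)$.

*Remark 1:* Nothing is assumed about the shape of the set of ties or the probability of near ties. A large offset is expensive only when much mass lies where $u$ is comparable with $s_q$. The proof rests on the fact that, for a fixed distribution, these masses are summable over $q$.

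*Proof of Theorem 1:* Fix a pair $i<l$. Within a stage we write $s=s_q$. There are three steps.

*A. Arbitrary densities:* Given $J$, the function $u_q-\Pi_Ju$ is the mean of $N$ independent centered elements of $L^2(\mu)$, each of squared norm at most $C2^{Jk}$. When the fourth power of the norm of their sum is expanded, at most $3N^2$ terms have nonzero expectation. Hence

$$E\|u_q-\Pi_Ju\|^4\le Cs^4, \tag{4}$$

with no assumption on the densities. It follows that $\sum_qE\|u_q-\Pi_{J_q}u\|^2<\infty$. Therefore $u_q(x)-\Pi_{J_q}u(x)\to0$ almost surely at almost every $x$.

The kernel bounds and $\Pi_j1=1$ imply that $\Pi_ju\to u$ at Lebesgue points. Since $J_q\ge q$, we obtain $u_q(x)\to u(x)$ almost surely at almost every $x$. Also $0\le t_q\le qs_q\to0$. Thus $x\in D_q$ eventually if $u(x)>0$, and $x\notin D_q$ eventually if $u(x)<0$. The right side of (3) then vanishes for large $n$, which proves the first assertion.

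*B. Accuracy of a stage:* Let $P\in\mathcal P(\alpha,L)$ and $Z_q=\|u_q-u\|^2/s^2$. We claim that

$$EZ_q\le C,\qquad P\{Z_q>z\}\le C(z^{-2}+2^{-qk})\quad\text{for all }z>0. \tag{5}$$

Put $b_j=\|(\Pi_{2q}-\Pi_j)u\|$, so that $ET_{qj}=b_j^2$. The density of $X$ is at most $ML$, and $\Pi_{2q}-\Pi_j$ is an orthogonal projection of rank at most $C2^{2qk}$. The variance formula for a $U$-statistic of order two therefore gives

$$\operatorname{Var}T_{qj}\le C\left(\frac{2^{2qk}}{n_{qj}^2}+\frac{b_j^2}{n_{qj}}\right). \tag{6}$$

If $b_j^2\ge2s^2$, Chebyshev's inequality yields

$$P\{J=j\}\le P\{T_{qj}\le b_j^2/2\}\le C\left(2^{2(q-j)k}\frac{s^4}{b_j^4}+2^{-jk}\frac{s^2}{b_j^2}\right).$$

Multiplying by $b_j^2$ and summing over these $j$, we get $Eb_J^2\le Cs^2$. Summing instead over the $j$ with $b_j^2>zs^2$, we get

$$P\{b_J^2>zs^2\}\le C(z^{-2}+2^{-qk}),\qquad z\ge2.$$

By orthogonality,

$$s^2Z_q=\|u-\Pi_{2q}u\|^2+b_J^2+\|u_q-\Pi_Ju\|^2.$$

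The first term is at most $Cs^2$ by (2), and the last is controlled by (4). This proves (5), the tail bound being trivial for $z$ below a constant.

*C. Size of the offset:* Define

$$w_q=\int_{\{u>s_q\}}\frac{s_q}{u}\,d\mu.$$

Summing a geometric series at each point shows that $\sum_qw_q\le(1-2^{-2\alpha})^{-1}$. Let $m_q$ be the largest integer $m\in[0,q]$ with $4m^2w_q\le1$. Then

$$(m_q+1)^{-2}\le q^{-2}+4w_q.$$

Hence $m_q\ge1$ from some $q_0$ on, and $\sum_{q\ge q_0}m_q^{-2}<\infty$. Fix $q\ge q_0$ and write $m=m_q$.

Given the first two subsequences, $H_q(t)$ has mean

$$\bar H_q(t)=\int_{\{0<u_q\le t\}}u\,d\mu$$

and variance at most $1/N\le2^{-qk}s^2$. We bound the integrand of $\bar H_q(ms)$ on three sets.

- On $\{u\le s\}$, it is at most $s$.
- On $\{s<u\le2ms\}$, it is at most $4m^2s^2/u$.
- On $\{u>2ms,\ u_q\le ms\}$, we have $u-u_q\ge u/2$ and $u-u_q\ge ms$, so it is at most $2(u-u_q)^2/(ms)$.

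Therefore

$$\bar H_q(ms)\le s+4m^2w_qs+2sZ_q/m\le2s+2sZ_q/m.$$

The right side is at most $3s$ when $Z_q\le m/2$. By (5) and Chebyshev's inequality,

$$P\{t_q<ms\}\le P\{H_q(ms)>4s\}\le C(m^{-2}+2^{-qk}).$$

If $t_q\ge ms$, then $u_q-u>ms$ on $D_q\cap\{u\le0\}$, so this set has measure at most $Z_q/m^2$. Consequently

$$E\mu(D_q\cap\{u\le0\})\le C(m_q^{-2}+2^{-qk}).$$

These bounds are summable. By Tonelli's theorem and the Borel–Cantelli lemma, almost every $x$ with $u(x)\le0$ belongs almost surely to only finitely many $D_q$.

Together with part A, this shows that eventually $l$ displaces $i$ at $x$ exactly when $g_l(x)>g_i(x)$. Once this holds for all pairs, $\psi_n(x)=\min A_x$. ∎

## IV. Rate of the Risk

The same procedure adapts to every smoothness between $\alpha$ and $2\alpha$.

*Theorem 2:* For every $\beta\ge\alpha$, $L\ge1$, and $n\geq1$,

$$\sup_{\mathcal P(\beta,L)}\Delta_n\le C\,r_n\big(\min(\beta,2\alpha)\big).$$

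*Proof of Theorem 2:* We may assume that $\alpha\le\beta\le2\alpha$. Put $r=r_n(\beta)$, so that $n=r^{-2-k/\beta}$. Fix a pair $i<l$ and let

$$\Lambda(D)=\int u^+d\mu-\int_Du\,d\mu.$$

By (3), it suffices to show that $E\Lambda(D_{Q(n)})\le Cr$.

*A. Risk of a stage:* Since $\Lambda(\{u_q>0\})\le\int|u_q-u|\,d\mu$, we have

$$0\le\Lambda(D_q)=\Lambda(\{u_q>0\})+\bar H_q(t_q)\le\|u_q-u\|+4s_q+\max_t|H_q(t)-\bar H_q(t)|.$$

The maximum is over the $q$ nonzero candidate offsets, so its second moment is at most $q2^{-qk}s_q^2\le s_q^2$. With (5), this gives

$$E\Lambda(D_q)^2\le Cs_q^2. \tag{7}$$

The same bound holds trivially for $q=0$.

*B. Duration of a stage:* We show that, for $q\ge1$,

$$P\{\tau_q>n\}\le C(r/s_q)^4. \tag{8}$$

It is enough to consider $s=s_q\ge Br$, where $B\ge3$ is a large constant. Since $2^{qk}=s^{-k/(2\alpha)}\le s^{-k/\beta}$,

$$3n_{qq}\le6s^{-2-k/\beta}\le6n/B^2\le n.$$

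Let $j$ be the largest index in $[q,2q]$ with $3n_{qj}\le n$. If $j=2q$, then $\tau_q\le n$ surely. Otherwise $3n_{q,j+1}>n$, and so

$$n_{qj}\ge cn,\qquad 2^{jk}\ge cns^2\ge cr^{-k/\beta}.$$

By (2), $b_j\le Cr$, with $C$ independent of $B$. Choose $B$ so that this implies $b_j^2\le s^2/2$.

Since $2^{qk}\le r^{-k/\beta}=nr^2$ and $1/n\le r^2$, inequality (6) gives $\operatorname{Var}T_{qj}\le Cr^4$. The event $\tau_q>n$ requires $T_{qj}>s^2$, so (8) follows from Chebyshev's inequality.

*C. Summation:* The event $Q(n)=q$ implies $\tau_{q+1}>n$. By (7), (8), and the Cauchy–Schwarz inequality,

$$E\Lambda(D_{Q(n)})\le C\sum_{q\ge0}s_q\,P\{\tau_{q+1}>n\}^{1/2}\le C\sum_{q\ge0}\min(s_q,\ r^2/s_q)\le Cr.\qquad∎$$

## V. Lower Bound for Convergent Procedures

From now on the procedure is arbitrary and need not use density estimates. For a function $u$ on $I$ with $|u|\le1$, define $P_u$ by

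$$g_1=\frac{1-u}M,\qquad g_2=\frac{1+u}M,\qquad g_i=\frac1M\quad(i\ge3).$$

Under $P_u$, the pattern is uniform on $I$. Class 1 is optimal where $u<0$ and class 2 where $u>0$. At such points any other action loses at least $|u|/M$. Put

$$\varepsilon_n=r_n(2\alpha)=n^{-2\alpha/(4\alpha+k)}.$$

*Theorem 3:* Let $\alpha>0$ and $0<\eta<1/2$. For every procedure, at least one of the following holds.

(a) There are infinitely differentiable $u$ and $v$, with $\sup|u|<1/2$, such that

$$\liminf_{n\to\infty}\ \varepsilon_n^{-1}\Delta_n(P_{u+\varepsilon_nv})>0.$$

(b) There are a function $u$ with $|u|_\alpha\le\eta$, a set $F\subset\{u=0\}$ with $\mu(F)\ge1-\eta$, and integers $n_1<n_2<\cdots$ with the following property. Under $P_u$, for every $x\in F$, almost surely $\psi_{n_m}(x)=1$ for all large odd $m$ and $\psi_{n_m}(x)=2$ for all large even $m$.

*Corollary 1:* Let $\alpha,\beta>0$ and $r_n^*=r_n(\min(\beta,2\alpha))$. Some procedure is strongly convergent on $\mathcal P(\alpha)$ and has rate $r_n^*$ at smoothness $\beta$. For every procedure that is weakly convergent on $\mathcal P(\alpha)$, there is an $L$ such that

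$$\liminf_{n\to\infty}\ (r_n^*)^{-1}\sup_{\mathcal P(\beta,L)}\Delta_n>0.$$

In particular, convergence on $\mathcal P(\alpha)$, weak or strong, is compatible with the minimax rate at smoothness $\beta$ if and only if $\beta\le2\alpha$.

*Corollary 2:* Suppose that a procedure has the minimax rate, up to a power of $\log n$, at every smoothness $\beta>0$. Then for each $\eta>0$ there are infinitely differentiable class densities for which $\psi_n(x)$ fails to converge, even in distribution, on a set of patterns of probability at least $1-\eta$.

*Remark 2:* The radius $L$ in Corollary 1 must be allowed to depend on the procedure. Indeed, a single prescribed ball $\mathcal P(\beta,L)$ is closed in the Kolmogorov distance. Use the procedure of Section II with parameter $\beta$ when the empirical distribution is within $n^{-1/4}$ of that ball, and with parameter $\alpha$ otherwise. By the Vapnik–Chervonenkis inequality, the result is strongly convergent on $\mathcal P(\alpha)$ and has the minimax rate on that one ball. Ordinary plug-in rules, in contrast, attain their rate on all balls at once.

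*Proof of Theorem 3:* Assume that (a) fails. We write $E_u$ for expectation under $P_u$.

*A. One perturbation:* Let $u$ be infinitely differentiable, with $\sup|u|<1/2$, and let it vanish on an open set $G\subset(0,1)^k$. Let $i\in\{1,2\}$ and $0<\delta<1/2$. We claim that, for arbitrarily large $n$, there are an infinitely differentiable $u'$ and an open set $G'\subset G$ on which $u'=0$, such that

$$|u'-u|_\alpha\le\delta,\qquad \mu(G\setminus G')+E_{u'}\,\mu\{x\in G:\psi_n(x)\ne i\}\le\delta. \tag{9}$$

Choose a smooth $v$ with compact support in $G$, with $0\le v\le1$ and $\mu(G\setminus\{v=1\})\le\delta/4$. Choose a smooth $\varphi\ge0$, supported in $[-1,1]^k$, whose integer translates sum to one. Set

$$h=\varepsilon_n^{1/\alpha},\qquad \varphi_z(x)=\varphi(x/h-z),$$

where $z$ ranges over the at most $Ch^{-k}$ integer vectors for which the support of $\varphi_z$ meets $I$. Note that

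$$n^2\varepsilon_n^4h^k=1. \tag{10}$$

Let the $\omega_z$ be independent Bernoulli variables with mean $\lambda=2^{-k}\delta/4$. For a constant $a>0$ to be chosen, define a random function and its mean by

$$u_\omega=u+(-1)^ia\varepsilon_nv\sum_z\omega_z\varphi_z,\qquad \bar u=u+(-1)^ia\lambda\varepsilon_nv.$$

Each derivative of $\sum_z\omega_z\varphi(\cdot-z)$ is bounded uniformly in $\omega$ and $n$. Scaling gives $|\sum_z\omega_z\varphi_z|_\alpha\le Ch^{-\alpha}$, and hence $|u_\omega-u|_\alpha\le C_va$, where $C_v$ does not depend on $n$ or $\omega$. We require $C_va\le\delta$, and we consider only $n$ so large that $|\bar u|\le1/2$.

Let $G_\omega$ be $G$ with the supports of the $\varphi_z$ having $\omega_z=1$ removed. This set is open, and $u_\omega$ vanishes on it. Almost every point lies in at most $2^k$ supports, so

$$E_\omega\,\mu(G\setminus G_\omega)\le2^k\lambda=\delta/4. \tag{11}$$

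Let $W$ be the density of the mixture $E_\omega P_{u_\omega}^n$ with respect to $P_{\bar u}^n$. With $\omega'$ an independent copy of $\omega$,

$$E_{\bar u}W^2=E_{\omega,\omega'}(1+S)^n\le E_{\omega,\omega'}e^{nS},\qquad S=\int\frac{2(u_\omega-\bar u)(u_{\omega'}-\bar u)}{M(1-\bar u^2)}\,d\mu.$$

Here $1+S\ge0$, because it is the expectation of a product of likelihood ratios. For fixed $\omega'$, we can write $nS=\sum_z(\omega_z-\lambda)c_z$. Since $|u_{\omega'}-\bar u|\le a\varepsilon_n$ and $\int\varphi_z\,d\mu\le h^k$, the coefficients satisfy $|c_z|\le2na^2\varepsilon_n^2h^k$. Hoeffding's lemma and (10) give

$$E_{\bar u}W^2\le E_{\omega'}\exp\Big(\tfrac18\sum_zc_z^2\Big)\le\exp(Ca^4),$$

where $C$ depends only on $k$. The total variation distance between the mixture and $P_{\bar u}^n$ is thus at most $(e^{Ca^4}-1)^{1/2}$. Fix $a$, independently of $n$, so small that this is at most $\delta/4$.

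Under $P_{\bar u}$, any action other than $i$ loses at least $a\lambda\varepsilon_n/M$ on $\{v=1\}$. Hence

$$E_{\bar u}\,\mu\{x\in G:\psi_n(x)\ne i\}\le\frac\delta4+\frac{M\Delta_n(P_{\bar u})}{a\lambda\varepsilon_n}.$$

Since (a) fails for the functions $u$ and $(-1)^ia\lambda v$, the last term is at most $\delta/4$ for arbitrarily large $n$. For such $n$, the total variation bound yields

$$E_\omega E_{u_\omega}\,\mu\{x\in G:\psi_n(x)\ne i\}\le3\delta/4.$$

Adding (11), we see that (9) holds with $u'=u_\omega$ and $G'=G_\omega$ for some $\omega$.

*B. Alternation:* Start from $u^{(0)}=0$, $G_0=(0,1)^k$, and $n_0=1$. Let $i_m=1$ for odd $m$ and $i_m=2$ for even $m$. At step $m$, apply part A to $u^{(m-1)}$, $G_{m-1}$, and $i_m$, with

$$\delta_m=\eta2^{-m}/n_{m-1}.$$

This gives $n_m>n_{m-1}$, $u^{(m)}$, and $G_m$. The construction can be continued because $|u^{(m)}|_\alpha\le\eta<1/2$.

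The functions $u^{(m)}$ converge in Hölder norm to a function $u$ with $|u|_\alpha\le\eta$. It vanishes on $F=\bigcap_mG_m$, and $\mu(F)\ge1-\eta$. Moreover, $\sup|u-u^{(m)}|\le2^{-m}/n_m$. The laws of $n_m$ observations under $P_u$ and $P_{u^{(m)}}$ therefore differ by at most $2^{-m}$ in total variation. By (9),

$$\int_F\sum_mP_u\{\psi_{n_m}(x)\ne i_m\}\,d\mu(x)\le\sum_m(\delta_m+2^{-m})<\infty.$$

Remove from $F$ the null set on which the integrand is infinite. The Borel–Cantelli lemma then gives (b). ∎

*Proof of Corollary 1:* For existence, apply Theorems 1 and 2 with parameter $\min(\alpha,\beta)$. For $\beta\le2\alpha$, the lower bound is (1). For $\beta>2\alpha$, weak convergence on $\mathcal P(\alpha)$ excludes (b), so (a) holds. For large $n$, the distributions $P_{u+\varepsilon_nv}$ in (a) all lie in one ball $\mathcal P(\beta,L)$. ∎

*Proof of Corollary 2:* We may assume that $\eta<1/2$. For each $\alpha$, the assumed rate at any smoothness $\beta>2\alpha$ excludes (a). Thus part A of the proof of Theorem 3 is available for every $\alpha$. Repeat part B, using $\alpha=m$ at step $m$. Every partial derivative of $u^{(m)}$ then converges uniformly, so the limit is infinitely differentiable. The rest of the argument uses only the supremum norms of the increments and is unchanged. ∎

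## VI. Conclusion

For Hölder densities on a cube, the uniqueness assumption in [1, Corollary 2] can be removed by a change of procedure, and the cost in worst-case risk is now known up to constants. A procedure that converges for all $\alpha$-Hölder densities can make full use of smoothness up to $2\alpha$. No further smoothness improves the rate that it attains on all balls. Convergence in probability and almost sure convergence have the same cost. The best constants, and the corresponding question under margin conditions, are not treated here.
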